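# Mastermind Satisfiability is Superexponential Unless ETH Fails

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

We determine how the difficulty of the Mastermind Satisfiability Problem (MSP) grows with the length $\ell$ of the code. MSP can be solved in time $2^{O(\ell\log\ell)}$ times a polynomial in the input size, however many colors there are. Under the Exponential Time Hypothesis (ETH) this exponent is optimal up to a constant factor, even with at most $\ell$ colors and at most $\ell$ guesses.

Stuckman and Zhang [14] proved MSP NP-complete by encoding Vertex-Cover, and remarked that their code can be shortened to $3+\#V+\#E$ positions. Hardness is also known for two colors [7, 16], for black pegs alone [9] and for permutations [15]. To our knowledge, the best consequence of these reductions under ETH is a lower bound of $2^{\Omega(\ell)}$. We shorten the code to $O(n/\log n)$ positions, where $n=\#V+\#E$, and show that ETH rules out any smaller order.

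We also obtain two unconditional results on uniqueness. The uniqueness test in [14] adds a guess and calls a solver $\ell(\ell+3)/2$ times. Among deterministic tests of this kind, $2\ell-1$ calls always suffice, and this number is optimal when there are at least $2\ell^2$ colors. Finally, we construct uniquely solvable instances with $\kappa$ colors and $\Omega(\kappa\ell)$ guesses, none of them redundant, for $\ell\ge5$ and $11\le\kappa\le2.2^\ell$. This order is the largest possible, and it cannot be reached when $\kappa\ge(4+\varepsilon)^\ell$.

## 2 Mastermind with Short Codes

A *code* is a sequence of $\ell$ colors taken from a set of $\kappa$ colors. We write $\#A$ for the size of a set $A$. For a code or a multiset of colors $x$, let $\hat x$ be the set of pairs $(c,j)$, $j\ge1$, such that color $c$ occurs at least $j$ times in $x$.

**Definition 2.1** *For codes $x,y$ put*
$$b(x,y):=\#\{p\mid x_p=y_p\},\qquad w(x,y):=\#(\hat x\cap\hat y).$$
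*Their score is $(b,w-b)$, the numbers of black and white pegs.*

The formula for $w$ also makes sense for multisets of any size. The problem of [14] is the following.

**Input**: $\kappa$, $\ell$, and a list $G$ of codes, called guesses, each $g\in G$ with a score $(\beta_g,\omega_g-\beta_g)$.

**Output**: YES if some code $s$ *satisfies* every $g\in G$, meaning that $b(g,s)=\beta_g$ and $w(g,s)=\omega_g$, and NO otherwise.

Such an $s$ is a *solution*. We begin with upper bounds, in which $O^*$ hides a factor polynomial in the input size.

**Proposition 2.1** *MSP with $m$ guesses can be solved within each of the time bounds $O^*(\kappa^\ell)$, $O^*((\ell+1)^{2\ell})$ and $O^*(3^\ell(\ell+1)^{2m})$.*

**Proof.** The first bound is exhaustive search. For the others, note that colors occurring in no guess can replace one another without changing a score. If there are any, keep just one and call it the spare color.

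For the second bound, grow a multiset $X$ from the empty one. If some guess has $w(g,X)<\omega_g$, pick one such $g$ and branch on which of its colors to add to $X$, abandoning the branch if $X$ already has $\ell$ elements. If there is no such guess, try all codes made of the colors of $X$ and the spare color. There are at most $\ell^\ell$ branches, each ending with at most $(\ell+1)^\ell$ trials.

Let $s$ be a solution. If $\hat X\subseteq\hat s$ and $w(g,X)<w(g,s)$, then some color of $g$ occurs more often in $s$ than in $X$. So one branch maintains $\hat X\subseteq\hat s$ and ends with $w(g,X)=w(g,s)$ for all $g$. A color of $s$ missing from this $X$ occurs in no guess. Hence $s$ is tried.

For the third bound, choose the positions of one color at a time. Both $b$ and $w$ are sums of contributions of single colors. A dynamic program therefore needs to remember only the set of filled positions and $2m$ partial sums in $\{0,\dots,\ell\}$. There are $3^\ell$ pairs consisting of a filled set and a disjoint set for the next color. □

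### 2.1 Storing Many Bits in One Peg

To match these bounds, a peg must carry many bits. A guess can test only one color at a given position, but it can look for a given color at many positions. We therefore store information in the *location* of a color. The difficulty is that two colors may need the same location.

Let $P$ be a prime and $M=P(P-1)/2$. A *plane* is a block of $P^2$ positions indexed by $\mathbb F_P^2$. Fix $M$ distinct pairs $\tau=(\tau_1,\tau_2)\in\mathbb F_P^2$, called *tokens*. A token $\tau$ placed at $(u,v)$ *shows* the value $v-\tau_1u^2-\tau_2u\in\mathbb F_P$.

**Proposition 2.2** *Whatever values are prescribed for the $M$ tokens, the tokens can be placed at distinct positions of a plane so that they show these values.*

**Proof.** The positions where a token shows its prescribed value form the graph of a polynomial of degree at most two. Each graph has $P$ points, and the graphs of two tokens share at most two. Take $t\le M$ of the graphs. Let $\Gamma$ be their union, and let $d_z$ count those passing through $z$. By Cauchy–Schwarz,
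$$(tP)^2\le\#\Gamma\cdot\sum_z d_z^2\le\#\Gamma\cdot t\,(P+2(t-1))\le\#\Gamma\cdot tP^2 .$$
Thus $\#\Gamma\ge t$, and Hall's theorem applies. □

To save guesses we use the following theorem of Lindström [12], in the form used for ETH lower bounds by Bonamy et al. [6].

**Proposition 2.3 ([12]; see [6])** *For a set $E$ of size $t\ge1$, one can construct in polynomial time $O(t/\log(t+1))$ subsets of $E$ such that every function $f:E\to\{0,1,2,3\}$ is determined by its sums over these subsets.*

### 2.2 The Shortest Reduction

We can now state the main theorem. Packing logarithmically many bits into one choice is the usual route to such lower bounds [13], and the control colors $Y,N$ are borrowed from [14].

**Theorem 2.1** *Given a 3-CNF formula with $n\ge2$ clauses and an integer $\kappa\ge3$, one can construct in polynomial time an equivalent MSP instance with $\kappa$ colors, length*
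$$\ell=\Theta\!\left(\frac{n}{\log\min(\kappa,n)}\right),$$
*and at most $\ell$ guesses. The implied constants are absolute.*

**Proof.** We first turn the formula into equations over $\{0,1\}$, writing $\bar x=1-x$. As in the standard reduction to 1-in-3-SAT, a clause $x\vee y\vee z$ holds exactly when
$$\bar x+a_1+a_2=1,\qquad a_2+y+a_3=1,\qquad a_3+a_4+\bar z=1$$
can be solved in four new variables. Now give every occurrence of a variable its own copy, and assign the copy to class 1, 2 or 3 according to its place in its equation. Link consecutive copies $x',x''$ of the same variable by $x'+\bar a=1$ and $a+\bar x''=1$, where $a$ is a new variable whose class differs from those of $x'$ and $x''$.

The resulting system $\Phi$ has $\Theta(n)$ variables and equations, and is solvable if and only if the formula is satisfiable. Each equation asks for exactly one true literal among two or three, all of different classes. Each variable lies in at most three equations.

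Let $P$ be the largest prime with $P(P-1)/2+2\le\kappa$ and $P\le\max(2,n^{1/5})$, and put $k=\lfloor\log_2P\rfloor$. By Bertrand's postulate, $k=\Theta(\log\min(\kappa,n))$. We use the $M$ tokens as colors, together with $Y$ and $N$. Any remaining colors will occur in no guess.

Each token in each plane stores up to $k$ variables, as the lowest $k$ bits of the value in $\{0,\dots,P-1\}$ that it shows. Distribute the variables so that each plane stores variables of one class only. This takes $r=O(1+n/(Mk))$ planes. Since $M\le P^2\le4M$, these have $rP^2=\Theta(n/k)$ positions in total.

Each equation has a *pattern*, which is a partly filled guess. For each literal of the equation, go to the plane storing its variable, and write the corresponding token at all positions where that token would make the literal true. The literals lie in different planes, so no position is written twice.

A plane is used by at most $3Mk$ equations. Greedy coloring therefore splits the equations into at most $9Mk$ *batches*, such that equations in one batch use disjoint sets of planes. The guesses and their black counts are as follows.

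(1) The guess $(N,\dots,N)$ has $\beta=0$.

(2) For every plane and token, the guess with that token throughout the plane and $N$ elsewhere has $\beta=1$.

(3) For every batch, and every subset $S$ of it supplied by Proposition 2.3, the guess combining the patterns of the equations in $S$, with $N$ elsewhere, has $\beta=\#S$.

Item (2) gives $rM=O(n/k)$ guesses. In item (3), the batches with at most $\sqrt n$ equations give $O(Mk\sqrt n)=O(n^{9/10}\log n)$ guesses, and the other batches give $O(n/\log n)$. If necessary, append positions holding $N$ in every guess until the length $\ell$ is at least the number of guesses. We still have $\ell=\Theta(n/k)$.

To complete the scores, let $\Lambda$ be the multiset with $r$ copies of each token and $\ell-rM$ copies of $Y$. Set $\omega_g=w(g,\Lambda)$ for every guess $g$. We claim that $\Phi$ is solvable if and only if this instance is.

(*If*). Let $s$ be a solution. By (1), $N$ does not occur in $s$. By (2), each token then occurs exactly once in each plane, so $s$ assigns a value to every variable. Let $f(e)\in\{0,1,2,3\}$ be the number of true literals in equation $e$. This is also the number of positions where $s$ agrees with the pattern of $e$. So (3) says that $\sum_{e\in S}f(e)=\#S$ for every chosen $S$. The constant function 1 has the same sums. By Proposition 2.3, $f=1$ on every batch, and $\Phi$ is solved.

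(*Only If*). A solution of $\Phi$ prescribes a value below $2^k\le P$ for each token in each plane, with unused bits set to zero. Place the tokens by Proposition 2.2 and fill all other positions with $Y$. The black counts in (1)–(3) are correct. The multiset of this code is $\Lambda$, so the white counts are correct as well.

All steps take polynomial time. □

By the sparsification lemma [10], ETH provides a $\delta>0$ such that satisfiability of 3-CNF formulas with $n$ clauses cannot be decided in time $O(2^{\delta n})$.

**Corollary 2.1** *Under ETH there is a constant $c>0$ with the following properties. MSP cannot be solved in time $O^*(\ell^{c\ell})$, even with at most $\ell$ colors and at most $\ell$ guesses. For no fixed $\kappa\ge3$ can it be solved in time $O^*(\kappa^{c\ell})$.*

**Proof.** Apply Theorem 2.1 for large $n$. With $\kappa=\lceil\sqrt n\,\rceil$ we get $\kappa\le\ell$ and $\ell\log_2\ell\le Cn$. With $\kappa$ fixed we get $\ell\log_2\kappa\le Cn$. Here $C$ is absolute, so we may take $c=\delta/(2C)$. □

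*Remark.* A Vertex-Cover instance with $n=\#V+\#E$ can be written with $O(n)$ clauses, using a linear-size circuit to count the chosen vertices. It therefore reduces to MSP with $O(n/\log n)$ positions and guesses. Conversely, the usual reduction from 3-SAT to Vertex-Cover has linear size. So by Proposition 2.1, ETH excludes a polynomial-time many-one reduction from Vertex-Cover with $\ell=o(n/\log n)$, whatever the numbers of colors and guesses. It also excludes one with $\ell=o(n)$ and $o(n/\log n)$ guesses.

## 3 Unique Solutions

### 3.1 Testing for Uniqueness

A *uniqueness test* is a deterministic procedure that is given $\kappa$, $\ell$ and a solution $s$ of an instance $G$, and decides whether $s$ is the only solution. Its sole access to $G$ is through *calls*. In a call it chooses a list $H$ of scored guesses, and a solver returns some solution of $G\cup H$ or reports that there is none. Calls may depend on earlier answers.

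The test in [14] has this form. The restriction on access matters: finding out whether a second solution exists is NP-complete [16], so a procedure free to re-encode $G$ would need just one call. Our lower bound applies the polynomial argument of Alon and Füredi [1] twice, once for each kind of peg.

**Theorem 3.1** *Let $\ell\ge2$. There is a uniqueness test making $2\ell-1$ calls, each with one added guess. If $\kappa\ge2\ell^2$, every uniqueness test makes at least $2\ell-1$ calls on some input.*

**Proof.** (*Upper bound*). For each $(c,j)\in\hat s$, make a call with the guess $(c,\dots,c)$ and score $(j-1,0)$. These $\ell$ calls detect any solution whose multiset differs from that of $s$. The $\ell-1$ calls with guess $s$ and scores $(j,\ell-j)$, $0\le j\le\ell-2$, detect any other arrangement of $s$. None of the added guesses is satisfied by $s$. So $s$ is unique exactly when all calls fail.

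(*Lower bound*). Let $s=(1,\dots,\ell)$, and let $G$ consist of the guess $s$ with score $(\ell,0)$. Suppose the test stops after at most $2\ell-2$ calls. From each failed call select a guess that $s$ does not satisfy. Call it *white* if $\omega_g\ne w(g,s)$, and *black* otherwise. A black guess has $\beta_g\ne b(g,s)$. Since $\kappa\ge2\ell^2$, there are two colors $Z,N$ occurring neither in $s$ nor in a selected guess.

We first find a code $x\ne s$ satisfying no selected guess. One of the following cases holds.

(1) *There are at most $\ell-2$ black guesses.* For a permutation $x$ of $s$, put
$$F(x)=\prod_{g\text{ black}}\bigl(b(g,x)-\beta_g\bigr).$$
Expand $F$ in the indicators of the events $x_p=c$. Each monomial ignores at least two positions and is unchanged when their colors are exchanged. Hence $\sum_x\operatorname{sgn}(x)F(x)=0$. As $F(s)\neq0$, some permutation $x\ne s$ has $F(x)\ne0$. It satisfies no black guess. It satisfies no white guess either, because $w(g,x)=w(g,s)$.

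(2) *There are at most $\ell-1$ white guesses.* For a set $D$ of positions, let $s^D$ be $s$ with $Z$ written on $D$. For a selected guess,
$$w(g,s^D)=w(g,s)-\#\{p\in D\mid s_p\text{ occurs in }g\}.$$
So $F(D)=\prod_{g\text{ white}}(w(g,s^D)-\omega_g)$ has degree below $\ell$ in the indicators of $p\in D$, and $\sum_D(-1)^{\#D}F(D)=0$. As $F(\emptyset)\ne0$, some $x=s^D\ne s$ satisfies no white guess. If $x$ satisfied a black guess $g$, then $w(g,x)=w(g,s)$, so no erased color would occur in $g$. This gives $b(g,x)=b(g,s)\ne\beta_g$, a contradiction.

Now let $G'$ consist of all guesses that score equally against $s$ and $x$, each with that score. We check that any solution $y$ of $G'$ is $s$ or $x$. The guess $(N,\dots,N)$ shows that $N$ is absent from $y$. Let $D$ be the set of positions where $s$ and $x$ differ. Write $\langle p{:}c\rangle$ and $\langle p{:}c,\,q{:}c'\rangle$ for guesses with the indicated entries and $N$ elsewhere.

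In case (1), the guesses $\langle p{:}c\rangle$ with $c\notin\{s_p,x_p\}$ force $y_p\in\{s_p,x_p\}$. For distinct $p,q\in D$, the guess $\langle p{:}s_p,\,q{:}x_q\rangle$ belongs to $G'$ and has one black peg. So $y_p=s_p$ if and only if $y_q=s_q$, as required.

In case (2), the guesses $\langle p{:}s_p\rangle$ fix $y$ outside $D$. If $D=\{p\}$, the constant guesses in colors other than $s_p$ and $Z$ force $y_p\in\{s_p,Z\}$. Otherwise use the guesses $\langle p{:}s_p,\,q{:}Z\rangle$ for distinct $p,q\in D$, which have score $(1,0)$. They force $y=s$ if $Z$ is absent from $y$, and $y=x$ if it is present.

Every call that failed on $G$ thus fails on $G'$, and every other call can again be answered with $s$. The test gives the same verdict on both instances, although $G$ has one solution and $G'$ has two. □

### 3.2 Minimal Puzzles

A *puzzle* is an instance with exactly one solution. It is *minimal* if deleting any guess destroys uniqueness. Let $h(\kappa,\ell)$ be the largest number of guesses in a minimal puzzle. The closest result we know is the Helly theorem for Hamming balls of Alon, Jin and Sudakov [2], which concerns lower bounds on the black count alone.

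**Theorem 3.2** *For all $\kappa$ and $\ell$,*
$$h(\kappa,\ell)\le\min\left\{2\kappa\ell,\ \ \kappa+(2\ell^2+1)\binom{2\ell}{\ell}\right\}.$$
*For $\ell\ge5$, we have $h(\kappa,\ell)\ge\kappa\ell/750$ when $11\le\kappa\le2.2^\ell$, and $h(\kappa,\ell)\ge\kappa+5^{\ell/2-3}$ when $\kappa\ge5^{\ell/2}$.*

**Proof.** (*Upper bounds*). Let $G$ be a minimal puzzle with solution $s$. For each $g\in G$ choose a code $s^g$ satisfying every guess except $g$.

We start with a dimension count, similar to one in [3]. For a set $U$ of colors, let $\phi(x)\in\mathbb R^{2\ell\#U}$ list the indicators of $x_p=c$ and of $(c,j)\in\hat x$, for $c\in U$. Call $x$ *confined* if it shares no color outside $U$ with any guess. On confined codes, $b(g,x)$ and $w(g,x)$ are linear functions of $\phi(x)$. Suppose $s$ is confined, and consider the vectors $\phi(s^g)-\phi(s)$ with $s^g$ confined. One of the two linear functions belonging to $g$ is nonzero on its own vector and zero on all the others. The vectors are therefore independent, so at most $2\ell\#U$ guesses have $s^g$ confined. Taking all colors for $U$ gives $\#G\le2\kappa\ell$.

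For the second bound we choose a smaller $U$. Let $H\subseteq G$ be minimal with the following property: every multiset $X$ of size at most $\ell$ that has $w(g,X)\ge\omega_g$ for all $g\in H$ has this for all $g\in G$. By minimality, for each $g\in H$ some such multiset $X_g$ fails the inequality for $g$ and meets it for the rest of $H$. Hence, for $g,g'\in H$, the set $\hat g\setminus\hat X_g$ meets $\hat X_{g'}$ exactly when $g\ne g'$.

Bollobás's theorem [5] states that there are at most $\binom{2\ell}{\ell}$ pairs $(A_i,B_i)$ of sets of size at most $\ell$ such that $A_i$ meets $B_j$ exactly when $i\ne j$. So $\#H\le\binom{2\ell}{\ell}$. Let $U$ be the set of colors occurring in $H$, so that $\#U\le\ell\#H$.

Suppose a code $x$ satisfies all of $H$ and a guess $g\in G$. Let $X$ be its multiset with the colors outside $U$ removed. Then $X$ meets the inequalities for $H$, so $w(g,X)\ge\omega_g=w(g,x)$. Thus $x$ and $g$ share no color outside $U$. In particular, $s$ is confined.

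If $g\notin H$ and $s^g$ is not confined, it follows that some color of $s^g$ occurs in $g$ and in no other guess. There are at most $\kappa$ such $g$. Altogether $\#G\le\#H+\kappa+2\ell\#U$.

(*Lower bounds*). Let $d\ge1$, $\ell\ge\max(5,2d+1)$, $t=5^d-1$ and $\kappa_d=9t/4+2$. We prove that
$$h(\kappa,\ell)\ge t(\ell-2d)+\kappa-\kappa_d\qquad\text{for }\kappa\ge\kappa_d.\tag{$*$}$$

We use the iterated pentagon of Füredi, Gyárfás and Király [8]. A *word* is a nonempty string over $\mathbb Z_5$ of length at most $d$. For $i\in\mathbb Z_5^d$ define the sets of words
$$A_i=\{i_1\cdots i_{k-1}a\mid 1\le k\le d,\ a\in\{i_k,i_k+1\}\},$$
$$B_i=\{i_1\cdots i_{k-1}a\mid 1\le k\le d,\ a\in\{i_k+2,i_k+4\}\}.$$
Then $A_i\cap B_i=\emptyset$. For $i\ne j$, the sets $A_i$ and $B_j$ share exactly one word, whose length is the first index at which $i$ and $j$ differ. A word of length $k$ lies in $2\cdot5^{d-k}$ of the sets $A_i$.

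The colors are the $5t/4$ words, a color $z_i$ for each nonzero $i\in\mathbb Z_5^d$, the colors $Y,N$, and $\kappa-\kappa_d$ surplus colors. A word of length $k$ is *allowed* at positions $2k-1$ and $2k$, except that a word ending in 4 is allowed only at $2k$. The colors $z_i$ are allowed nowhere. Take the following guesses.

(1) For $N$ and for each surplus color, take the constant guess with score $(0,0)$.

(2) For each $i\ne0$, take every guess that has each color of $A_i\cup\{z_i\}$ once, at a position where it is not allowed, and $N$ elsewhere. Its score is $(0,1)$.

Let $x^i$ have the words of $B_i$ at allowed positions, followed by $\ell-2d$ copies of $Y$. Then $x^0$ is a solution. We show that it is the only one.

Every word or color $z_i$ appears at each of its disallowed positions in some guess. Indeed, choose $i\ne0$ such that $A_i\cup\{z_i\}$ contains this color, place the color, and apply Hall's theorem to the other $2d$ colors. A set of words of one length has at most two members and at least $\ell-3\ge2$ positions available. Any other nonempty set has all $\ell-1\ge2d$ positions available.

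Consequently a solution consists of copies of $Y$ and of words at allowed positions. By (2), it contains exactly one word from each of the $t$ sets $A_i$ with $i\ne0$. It has at most two words of each length, so its words have at most $\sum_{k=1}^d4\cdot5^{d-k}=t$ incidences with the sets $A_i$. Equality must hold. Thus there are two distinct words of each length, and none lies in $A_0$.

Suppose inductively that the words shorter than $k$ are those of $B_0$. They already meet every $A_i$ for which $i$ does not begin with $0^{k-1}$. So both words of length $k$ begin with $0^{k-1}$. Their last letters are not 0 or 1, since they avoid $A_0$. These letters are also not consecutive, since no $A_i$ contains both words. They are therefore 2 and 4, and the latter word stands at position $2k$. The solution is $x^0$.

Now delete guesses until the puzzle is minimal. For $i\ne0$ and $p>2d$, the code $x^i$ with $z_i$ written at position $p$ violates only the guesses that have $z_i$ at $p$. One of these must survive, and different pairs $(i,p)$ give different guesses. The constant guess of each surplus color survives too, since it alone rejects $x^0$ with that color in the last position. This proves $(*)$.

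If $11\le\kappa\le2.2^\ell$, take the largest $d$ with $\kappa_d\le\kappa$. Then $t\ge\kappa/15$, and $5^d\le2.2^\ell$ gives $\ell-2d\ge\ell/50$. If $\kappa\ge5^{\ell/2}$, take $d=\lfloor(\ell-3)/2\rfloor$. Then $(*)$ gives $h(\kappa,\ell)-\kappa\ge3t/4-2\ge5^{d-1}\ge5^{\ell/2-3}$. □

*Remark.* The order $\kappa\ell$ thus persists until $\kappa$ is exponential in $\ell$, and then fails. We have not determined the base at which this happens. King, Magnan and Palmer [11] improve Bollobás's bound exponentially when all cross intersections have size one, but Mastermind scores permit larger intersections.

The same construction limits preprocessing, even when guesses may be rewritten as well as deleted.

**Proposition 3.1** *Unless $\mathrm{NP}\subseteq\mathrm{coNP}/\mathrm{poly}$, no polynomial-time algorithm turns every MSP instance into an equivalent one of size $\ell^{O(1)}$.*

**Proof.** By the cross-composition theorem [4], it suffices to express in polynomial time the disjunction of $T$ instances of an NP-hard problem, each with $n$ variables, as an MSP instance with $\ell$ polynomial in $n+\log T$. We use the equation systems from the proof of Theorem 2.1. After repeating some of them, index them as $\Phi_i$, $i\in\mathbb Z_5^d$, and add the equation $x+\bar x=1$ for every variable.

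Let $\ell=2(2d+n+3)$. The colors are the words, $Y$, $N$, and a separate color for each literal of each system. Exclude $N$ by a constant guess. For each equation of $\Phi_i$, make a guess with score $(0,1)$ that lists $A_i$ and the literals of the equation in its first half, with $N$ elsewhere.

If $\Phi_i$ is solvable, put $B_i$ and the true literals in the second half and $Y$ elsewhere. This is a solution. Conversely, consider any solution. Each word lies in an even number of the sets $A_i$, and $5^d$ is odd. So some $A_i$ contains an even number of the solution's colors, and by the scores it contains none. The literals of $\Phi_i$ that are present then solve $\Phi_i$. □
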